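\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}_{\mathrm{NC}}}
\newcommand{\ld}{\lambda_{\mathrm{drift}}}
\newcommand{\lr}{\lambda_{\mathrm{reg}}}

\title{A Short Proof that Identifying a Hidden-State Drift\\ from Marginal Laws is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The drift of a process seen only through its marginal laws can be fitted jointly
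with couplings between successive marginals. Mare\v{c}ek, Biffis, Langbridge and
Shorten proved that this problem is NP-hard when the drift is driven by a hidden
scalar state with unpenalised innovations and the drift basis grows with the
grid. Their proof combines a stability estimate for optimal transport with the
hardness of $\ell^1$ rank-one matrix approximation. We give a direct reduction
from \textsc{Feedback Arc Set} which needs neither. Every second marginal is a
point mass, so that each coupling is unique. The magnitudes of the drift
coefficients then order the vertices, and the triangle inequality charges every
arc which goes against that order. The theorem follows in full, for every
positive weight on the drift constraint and with at most two atoms in each
marginal.
\end{abstract}

Repeated cross-sections of a population reveal its law at each date, but not who
moved where. \citet{Marecek2026} estimate the drift from such data by choosing a
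coupling between each pair of adjacent laws and penalising the discrepancy
between its mean increments and a parametric model. A model linear in observed
features gives a convex programme, whereas a model driven by a hidden linear
state gives, by their Theorem~4.1, an NP-hard one. How much is needed to see this
hardness?

Their proof, the only earlier one known to us, has two layers. The first shows
that the monotone matching stays optimal for every drift, provided that the
penalty is small enough. It uses the vertices of the transportation polytope, an
exchange inequality and a Lipschitz estimate. What remains is $\ell^1$ rank-one
approximation of a sign matrix, and the second layer is the theorem of
\citet{GillisVavasis2018} that this is NP-hard. That theorem rests in turn on a
reduction from \textsc{Max Cut} padded with Hadamard matrices, and on a theorem
rounding real optimal factors to sign vectors.

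The present note removes both layers. A coupling with a point mass is unique,
which disposes of the first. For the second, we place the vertices of a digraph
on the grid and spend one two-atom marginal on each arc. The optimal value is
then an affine function of the least number of arcs whose deletion leaves the
digraph acyclic. There is no intermediate problem and no rounding, and the only
result imported is the NP-completeness of one of the original problems of
\citet{Karp1972}. Sections~\ref{sec:setting} and~\ref{sec:programmes} state the
problem and the theorem, and Appendix~\ref{app:nphard} contains the entire proof.
Appendix~\ref{app:weights}, which that proof does not use, treats penalised
innovations.

Throughout, $\delta_x$ is the unit mass at $x$, $\one$ is a vector of ones, and
$\odot$ is the entrywise product. Numerical data are rational and written in
binary.

\paragraph{Related work.}
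From \citet[Appendix~S]{Marecek2026} we keep the plan of making the transport
cost constant, freeing the state through its innovations, and joining the
informative pairs into one chain by reset pairs. Ordering the entries of a
rank-one factor by magnitude so as to certify that a digraph is acyclic is an idea
of \citet{GillisShitov2019}, who use it for approximation in the $\ell^\infty$
norm, in a reduction from \textsc{Not-All-Equal 3SAT}. Factors on widely
separated scales, which approach an infimum without attaining it, are used by
\citet{GillisGlineur2011} for least squares with missing entries. We use no
theorem of these papers.

\section{Setting}
\label{sec:setting}

The data are a grid $x_1<\cdots<x_N$, a chain of probability vectors
$\mu_0,\ldots,\mu_K$ on it, and inputs $u_0,\ldots,u_{K-1}$. Pair $k$, for
$0\le k<K$, is $(\mu_k,\mu_{k+1})$, and $\bar x_k=\sum_i\mu_k[i]x_i$ is the mean
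of $\mu_k$. The increments and the normalised quadratic cost are
\[
\mathrm{inc}_{ij}=x_j-x_i,\qquad C_{ij}=\frac{(x_j-x_i)^2}{(x_N-x_1)^2}.
\]
A drift model supplies a vector $b_k\in\R^N$ for each pair. It is tied to a
coupling $P_k\in\R^{N\times N}$ through slacks $s_k^\pm\in\R^N$:
\begin{equation}\label{eq:constraints}
\begin{gathered}
P_k\ge0,\qquad P_k\one=\mu_k,\qquad P_k^\top\one=\mu_{k+1},\\
(P_k\odot\mathrm{inc})\one-b_k\odot\mu_k=s_k^+-s_k^-,\qquad s_k^\pm\ge0 .
\end{gathered}
\end{equation}
For a weight $\ld>0$, the loss common to both problems below is
\[
L=\sum_k\inner{C}{P_k}+\ld\sum_k\one^\top(s_k^++s_k^-).
\]

\section{The two programmes}
\label{sec:programmes}

These are problems (9) and (10) of \citet{Marecek2026}.

\subsection{Convex Setting: observed features}

Here $b_k[i]$ is an affine function of $x_i$ and of $p-1$ observed lagged
statistics, with coefficient vector $\theta\in\R^{p+1}$, and the problem is
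\begin{equation}\label{eq:convex}
\text{minimise}\quad L+\lr\|\theta\|^2\quad\text{subject to \eqref{eq:constraints}.}
\end{equation}

\subsection{Non-Convex Setting: a hidden state}

Let $\varphi:\R\to\R^q$ be a drift basis, and let $\Phi$ have rows
$\varphi(x_i)^\top$. The drift is the output of a linear system with parameter
$\Theta=(A,B,H)$, states $z_k\in\R^d$ and innovations $w_k$, all of which join
the couplings and slacks as unknowns:
\begin{equation}\label{eq:nonconvex}
\begin{aligned}
\text{minimise}\quad&L+\lr\|\Theta\|^2+\lambda_w\sum_k\|w_k\|^2\\
\text{subject to}\quad&\eqref{eq:constraints},\qquad b_k=\Phi Hz_k,\qquad
z_{k+1}=Az_k+Bu_k+w_k,\qquad z_0=0 .
\end{aligned}
\end{equation}
The pair $(A,B)$ is in controllable canonical form, with coefficients $a$
confined to a fixed stability region $\mathcal B_\varrho$. We need only $d=1$,
where $A=-a$, $B=1$ and $H\in\R^q$, and of the region we use only that it
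contains $a=0$.

\subsection{Hardness in the Non-Convex Setting}

Let $\OPT$ denote the value, that is the infimum, of \eqref{eq:nonconvex} when
$\lr=\lambda_w=0$.

\begin{theorem}[NP-hardness]\label{thm:nphard}
Fix any rational $\ld>0$. Given the data and a rational $V$, it is NP-hard to
decide whether $\OPT\le V$. This holds with $d=1$, $\lambda_w=0$ and the quadratic
cost, for a single chain of marginals on the explicitly listed grid
$\{1,\ldots,N\}$, each with at most two atoms, and for the indicator basis of that
grid, so that $q=N$ and $\Phi=I$. On the same data, \eqref{eq:convex} is a convex
quadratic programme with the same transport and slack variables.
\end{theorem}

This contains Theorem~4.1 of \citet{Marecek2026}, in whose construction $\ld$
shrinks and the supports grow with the instance.

The proof, in Appendix~\ref{app:nphard}, represents an arc $(i,j)$ by a pair in
which the mass at $i$ moves to $j$, while at least as much mass rests at $j$.
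The model drifts at these two atoms are $z_kH_i$ and $z_kH_j$. If
$|H_j|\ge|H_i|$, whatever the state gains at $i$ it loses at $j$. If $|H_j|$ is
far smaller than $|H_i|$, the pair can be fitted almost exactly. The fit
therefore asks $|H|$ to decrease along as many arcs as possible. Our threshold $V$
never equals $\OPT$, so the theorem holds equally if the question is whether some
feasible point has objective at most $V$.

Alternating point masses also settle the case $0<\lambda_w<\infty$, which is
left aside in \citet[Remark~S.2]{Marecek2026}.

\begin{proposition}[Penalised innovations]\label{prop:weights}
Fix rationals $\lr,\lambda_w\ge0$, and let $\ld$ be part of the input. It is
NP-hard to decide whether the value of \eqref{eq:nonconvex} is at most $V$, for
$d=1$, a single chain and a basis growing with the grid. When $\lr=\lambda_w=0$,
this holds even for instances whose infimum is attained.
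\end{proposition}

\emph{Proof in Appendix~\ref{app:weights}.}

\section{Conclusion}

Fitting a hidden-state drift is hard even when the marginals leave no choice of
coupling, because the magnitudes of its coefficients can encode an ordering of
the vertices of a digraph. Like the original proof, ours needs a growing basis
and the presence of innovations. It says nothing about a fixed basis, or about
the deterministic system $w\equiv0$.

\appendix

\section{Proof of Theorem~\ref{thm:nphard}}
\label{app:nphard}

The assertion about \eqref{eq:convex} is immediate: $b_k$ is linear in $\theta$,
so the constraints are linear, and the objective is linear apart from the convex
term $\lr\|\theta\|^2$.

For hardness, take a digraph on $\{1,\ldots,N\}$, $N\ge2$, with arcs $(i_r,j_r)$,
$1\le r\le m$. Let $f$ be the least number of arcs whose deletion leaves no
directed cycle. Deciding whether $f\le t$ for a given integer $t$ is
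\textsc{Feedback Arc Set}, which is NP-complete \citep{Karp1972}. Loops must
always be deleted, so we may assume that there are none.

\paragraph{The instance.}
Take $x_i=i$, $\Phi=I$, $d=1$ and $u\equiv0$. The chain has $K=2m+1$ pairs. It
begins with $\mu_0=\mu_1=\delta_1$ and continues, for $1\le r\le m$, with
\[
\mu_{2r}=\pi_r\delta_{i_r}+(1-\pi_r)\delta_{j_r},\qquad
\mu_{2r+1}=\delta_{j_r},\qquad\text{where}\quad
\pi_r=\frac{1}{2|j_r-i_r|}\le\frac12 .
\]

\paragraph{Step 1: the couplings are unique.}
One marginal of every pair is a point mass, so the only coupling is the product
$P_k=\mu_k\mu_{k+1}^\top$. The transport cost is thus the constant
$c=\sum_k\mu_k^\top C\mu_{k+1}$, and the least value of $\one^\top(s_k^++s_k^-)$
allowed by \eqref{eq:constraints} is
\begin{equation}\label{eq:residual}
e_k=\sum_i\mu_k[i]\,\bigl|\bar x_{k+1}-x_i-z_k(\Phi H)_i\bigr| .
\end{equation}
Any states $z_1,\ldots,z_K$ are realised by $a=0$ and $w_k=z_{k+1}$, at no cost.
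Hence $\OPT=c+\ld\inf\sum_ke_k$, the infimum being over all $H$ and all $z$ with
$z_0=0$. For the arc $(i,j)=(i_r,j_r)$, formula \eqref{eq:residual} reads
\begin{equation}\label{eq:arc}
e_{2r}=\pi_r\,|j-i-z_{2r}H_i|+(1-\pi_r)\,|z_{2r}H_j| .
\end{equation}

\paragraph{Step 2: every fit pays for $f$ arcs.}
Fix $H$ and $z$. Since $|H|$ cannot decrease strictly all the way round a cycle,
the arcs $(i,j)$ with $|H_j|\ge|H_i|$ meet every directed cycle, and so there are
at least $f$ of them. For each, \eqref{eq:arc} and $1-\pi_r\ge\pi_r$ give
\[
e_{2r}\ \ge\ \pi_r\bigl(|j-i-z_{2r}H_i|+|z_{2r}H_i|\bigr)\ \ge\ \pi_r|j-i|\ =\ \tfrac12 .
\]
Therefore $\sum_ke_k\ge f/2$.

\paragraph{Step 3: the bound is approached.}
Delete $f$ arcs so as to leave no cycle, and number the vertices by a permutation
$\sigma$ with $\sigma(i)<\sigma(j)$ for every remaining arc $(i,j)$. For
$0<\varepsilon<1$ put $H_i=\varepsilon^{\sigma(i)}$. We have $e_0=0$, because
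$\mu_0=\mu_1=\delta_1$ and $z_0=0$. For odd $k$, $\mu_k$ is some $\delta_i$, and
$z_k=(\bar x_{k+1}-i)/H_i$ gives $e_k=0$. For a deleted arc, $z_{2r}=0$ gives
$e_{2r}=\frac12$. For a remaining arc $(i,j)$, $z_{2r}=(j-i)/H_i$ gives
$e_{2r}\le|j-i|\,H_j/H_i\le N\varepsilon$. Thus
$\sum_ke_k\le f/2+mN\varepsilon$. Letting $\varepsilon\downarrow0$ and using
Step~2, we obtain
\[
\OPT=c+\tfrac12\ld\,f .
\]

\paragraph{The threshold.}
Put $V=c+\frac12\ld(t+\frac12)$. Then $\OPT<V$ if $f\le t$, and $\OPT>V$
otherwise. There are $N$ grid points and $2m+2$ marginals, and $c$ is a sum of
$\mathcal O(m)$ rationals of $\mathcal O(\log N)$ bits each, so the instance and
$V$ are computable in polynomial time. \hfill$\square$

\begin{remark}[Scope: attainment]
The infimum need not be attained on these instances. The reduction does not
require it: if $f\le t$, Step~3 with $\varepsilon=1/(4mN)$ already gives a rational
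feasible point of polynomial bit size and objective at most $V$. The instances of
Appendix~\ref{app:weights} show that the hardness persists when a minimiser is
known to exist.
\end{remark}

\section{Proof of Proposition~\ref{prop:weights}}
\label{app:weights}

To keep the penalties small we need a good fit with bounded entries, so we use
the signs of $H$ in place of its magnitudes. An edge becomes two residuals with
opposite targets, as in the encodings of \textsc{Max Cut} by \citet{AlonNaor2006}
and \citet{GillisVavasis2018}. Step~1 below plays the part of the rounding theorem
of the latter.

Take a simple graph on $\{1,\ldots,n\}$ with edges $\{i_r,j_r\}$, $1\le r\le m$.
Let $g$ be the least number of edges whose ends agree, over all assignments of
signs to the vertices. Deciding whether $g\le t$ for a given integer $t$ is
unweighted \textsc{Max Cut}, which is NP-complete \citep{Garey1976}.

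\paragraph{The instance.}
Take the grid $\{-n,\ldots,n\}$, $d=1$ and $u\equiv0$. For $1\le i\le n$ let
$\varphi_i(x)=i$ if $|x|=i$, and $\varphi_i(x)=0$ otherwise. Let
$\mu_0=\mu_2=\cdots=\mu_{2m}=\delta_0$ and
\[
\mu_{2r-1}=\frac{1}{2i_r}\,\delta_{-i_r}+\frac{1}{2j_r}\,\delta_{j_r}
+\Bigl(1-\frac1{2i_r}-\frac1{2j_r}\Bigr)\delta_0 .
\]
The couplings are again unique, with a constant total cost $c$, and
\eqref{eq:residual} holds. All the means vanish and $\varphi(0)=0$, so $e_k=0$ for
even $k$, while
\begin{equation}\label{eq:edge}
2e_{2r-1}=|1-z_{2r-1}H_{i_r}|+|1+z_{2r-1}H_{j_r}| .
\end{equation}

\paragraph{Step 1: every fit pays at least $g$.}
Formula \eqref{eq:edge} no longer involves positions on the grid, so we may
relabel the vertices to have $|H_1|\ge\cdots\ge|H_n|$. Write $H_{l+1}=y_lH_l$ with
$y_l\in[-1,1]$. For an edge with ends $i<j$ put $\tau_{ij}=y_i\cdots y_{j-1}$, so
that $H_j=\tau_{ij}H_i$ and $|\tau_{ij}|\le1$. With $z=\pm z_{2r-1}$ according to
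the order of the ends,
\[
2e_{2r-1}=|1-zH_i|+|1+zH_j|\ \ge\ \tau_{ij}(1-zH_i)+(1+zH_j)=1+\tau_{ij}.
\]
The sum of $(1+\tau_{ij})/2$ over the edges is affine in each $y_l$ separately, so
its minimum over $[-1,1]^{n-1}$ is attained at a corner. There
$\tau_{ij}=\xi_i\xi_j$ for the signs $\xi_i=y_1\cdots y_{i-1}$, and the sum counts
the edges whose ends agree. Hence $\sum_ke_k\ge g$.

\paragraph{Step 2: a bounded fit, and the threshold.}
Let $H$ be an optimal assignment of signs, and take $z_{2r-1}=H_{i_r}$,
$z_{2r}=0$, $a=0$ and $w_k=z_{k+1}$. Then $\sum_ke_k=g$ by \eqref{eq:edge}, and the
two quadratic penalties total at most $R=\lr(n+1)+\lambda_wm$. The value of
\eqref{eq:nonconvex} therefore lies between $c+\ld g$ and $c+\ld g+R$. With
$\ld=R+1$, it is at most $V=c+\ld t+R$ if and only if $g\le t$. All these data are
computable in polynomial time. If $\lr=\lambda_w=0$, the two bounds coincide and
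the point just exhibited is a minimiser. \hfill$\square$

\end{document}
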